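# The Closed-Loop Suboptimality of Receding Horizon Affine Controllers at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine control policies are usually re-optimized at every time step. We determine the exact order of the suboptimality of the resulting closed loop as the noise amplitude $\sigma$ tends to zero. We treat controllable time-invariant systems with state feedback, quadratic cost, bounded symmetric polyhedral constraints, and i.i.d. bounded symmetric noise with nonsingular covariance. The unconstrained regulator is assumed to leave modes on the unit circle, in Jordan blocks of a common size $r$. The normalized cost of the constraints is then of order $\sigma^{2/(2r-1)}$ for the best causal policy, $\sigma^{1/r}$ for the best affine policy, and $\sigma^{(2r+2)/(r(2r+1))}$ for the receding horizon affine controller. The last rate holds for all sufficiently long prediction horizons, and for operating periods ranging from order $\sigma^{-2}$ to an exponential in a power of $1/\sigma$. Re-optimization thus raises the suboptimality ratio to the power $2/(2r+1)$, but leaves it unbounded. Suitably scaling down the covariance used by the planner reduces the ratio to a power of the logarithm of the operating period.

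**Key words.** Stochastic Optimal Control, Affine Control Policies, Receding Horizon Control

## 1 Introduction

This paper asks how far a receding horizon controller built from affine policies falls short of the best causal controller, for linear systems with hard constraints, bounded noise and an expected quadratic cost.

Policies that are affine in past disturbances can be optimized by convex programming [3, 8]. Hadjiyiannis, Goulart and Kuhn [9], following [11], bound their suboptimality by making the dual variables affine as well. A priori guarantees are known for some minimax problems [4, 5, 17]. These results concern a policy that is computed once and then executed. In receding horizon control, only its first input is applied before the problem is solved again. Remark 6 of [9] observes that the loss incurred by this closed loop is hard to assess, and leaves open whether there is any.

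The closed-loop results known to us do not settle this question. Some establish stability, or bound the average cost in terms of a terminal control law [2, 6, 7, 10]. Others prove near-optimality for long prediction horizons, but require an optimization over all causal policies at each step [15, 16]. For smooth unconstrained problems, nominal receding horizon control has a loss of fourth order in the noise amplitude [14].

We obtain matching upper and lower bounds for constrained problems with small noise. Constraints remain relevant in this limit when the plant has marginally stable modes that the cost does not penalize, such as the level of a buffer or the charge of a battery. We assume symmetric constraints and noise, and that these modes form Jordan blocks of a common size $r$. The cost in excess of the unconstrained optimum, per step and divided by $\sigma^2$, has the following orders.

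| Controller | General $r$ | $r=1$ | $r=2$ |
|---|---|---|---|
| Best affine | $\sigma^{1/r}$ | $\sigma$ | $\sigma^{1/2}$ |
| Receding horizon affine | $\sigma^{(2r+2)/(r(2r+1))}$ | $\sigma^{4/3}$ | $\sigma^{3/5}$ |
| Best causal | $\sigma^{2/(2r-1)}$ | $\sigma^2$ | $\sigma^{2/3}$ |

The middle row is the main result. It holds for every prediction horizon $N\ge\sigma^{-2/(2r-1)}$ and every operating period $T$ with $C\sigma^{-2}\le T\le\exp(\sigma^{-1/(2r^2)}/C)$. Re-optimization therefore gains an unbounded factor over the affine policy, and still loses an unbounded factor to the optimum, however long the prediction horizon. For $r=1$ the last row is the scaling familiar from state-constrained diffusions [13].

The mechanism is visible in the system $x_{t+1}=x_t+u_t+\sigma\xi_t$ with constraint $|x_t|\le1$ and cost $u_t^2$. An affine plan reserves room for the worst noise sequence, and its tube of possible states fills the whole interval. Any offset of the nominal state takes room from this tube, so the planner perceives a spurious running cost proportional to $|x|$. It holds the state within about $\sigma^{1/3}$ of the center and wastes the remaining capacity. This also suggests a remedy. If the planner is given the true support of the noise but a suitably reduced covariance, the constraints still hold surely, and the excess cost is within a factor $O((\log T)^{4/3})$ of optimal.

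The main difficulty is that one step of re-optimization changes the planned cost by much more than the cost per step we want to measure. We overcome it by showing that the cost of a tube is additive in time up to a bounded error. The proof borrows the hole-filling argument of Widman [18] and is in the spirit of the local energy estimates of [1].

Section 2 states the problem. Sections 3, 4 and 5 treat causal, affine and receding horizon controllers in turn. Section 6 gives examples, including fully actuated plants with positive definite state weights under fast sampling, and Section 7 concludes. The technical lemmas of Sections 2 and 4 are proved in the appendix.

**Notation** The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. Boldface denotes finite sequences. The letters $c,C$ denote positive constants that may change from line to line. They depend on the fixed problem data, but not on $\sigma,\theta,N,T$ or the time scale $k$. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $\sigma$ is sufficiently small.

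## 2 Problem Statement and Assumptions

We consider the system

$$x_{t+1}=A_0x_t+B_0u_t+\sigma\xi_t,\qquad x_0=0, \tag{2.1}$$

whose state $x_t\in\mathbb R^n$ is measured exactly. A policy is *causal* if $u_t$ is a measurable function of $\xi_0,\dots,\xi_{t-1}$, and *affine* if these functions are affine. It is *admissible* if

$$\|F_xx_t+F_uu_t\|_\infty\le1\quad\text{almost surely for }t<T. \tag{2.2}$$

The stage cost is $x^\top J_xx+u^\top J_uu$.

**A1 (System)** *The pair $(A_0,B_0)$ is controllable, $J_x\succeq0$, $J_u\succ0$, and $(F_x\ F_u)$ has full column rank.*

**A2 (Noise Process)** *The $\xi_t$ are i.i.d. with mean zero, covariance $M\succ0$ and compact support $\Xi=-\Xi$.*

The algebraic Riccati equation of the unconstrained problem has a maximal solution $P\succeq0$. With $R:=J_u+B_0^\top PB_0$ and $K:=-R^{-1}B_0^\top PA_0$, the matrix $A:=A_0+B_0K$ has spectral radius at most one [12, Ch. 13]. Completing squares gives

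$$\mathbb E\Big[\sum_{t<T}(x_t^\top J_xx_t+u_t^\top J_uu_t)+x_T^\top Px_T\Big]=x_0^\top Px_0+\sigma^2T\big(\operatorname{tr}(PM)+\Delta\big), \tag{2.3}$$

where

$$\Delta:=\frac1{\sigma^2T}\sum_{t<T}\mathbb E\,|R^{1/2}(u_t-Kx_t)|^2$$

is the *excess cost*. Let $\Delta^*$ and $\Delta_{\rm aff}$ be its infima over admissible causal and admissible affine policies. If $A$ is stable, then $u=Kx$ is admissible for small $\sigma$ and both vanish. We study the critical case.

**A3 (Critical Modes)** *The matrix $A$ has eigenvalues on the unit circle, and all their Jordan blocks have the same size $r$.*

### 2.1 Receding Horizon Controllers

**A4 (Terminal Set)** *The set $X_+=\{x:\|F_+x\|_\infty\le1\}$ is bounded. For some $K_+$, the input $K_+x$ satisfies (2.2) on $X_+$, and $A_0+B_0K_+$ maps $X_+$ into its interior.*

Fix $N$ and $\theta\in(0,1]$. At state $x$, the controller minimizes the $N$-step version of (2.3) from $x$. It does so over affine policies that satisfy (2.2) and end in $X_+$ for all noise sequences in $\Xi$, and it evaluates the expected cost with covariance $\theta M$. It then applies the first input, which is unique by strict convexity. We write $\Delta_\theta$ for the excess cost of this closed loop under the true noise.

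The choice $\theta=1$ is the standard expected value controller [7, 9]. The parameter $\theta$ does not affect the constraints. For small $\sigma$, a feasible plan can be shifted by one step and completed with $K_+$, as in [8]. The controller is therefore well defined and admissible at all times.

### 2.2 Normalization and Time Scales

Put $L:=1/\sigma$ and $v:=R^{1/2}(u-Kx)/\sigma$, and divide the state by $\sigma$. With $z:=(x,v)$, the problem becomes

$$x_{t+1}=Ax_t+Bv_t+\xi_t,\qquad\|Fz_t\|_\infty\le L,\qquad\Delta=\frac1T\sum_{t<T}\mathbb E|v_t|^2,$$

where $(A,B)$ is controllable and $F$ has full column rank. A *nominal trajectory* is a solution with $\xi=0$.

By **A3**, after a fixed change of coordinates we have $x=(x^{\rm s},x^{(1)},\dots,x^{(r)})$ and

$$(Ax)^{\rm s}=Sx^{\rm s},\qquad(Ax)^{(l)}=Q(x^{(l)}+x^{(l-1)}),\qquad x^{(0)}:=0,$$

with $S$ stable and $Q$ orthogonal. For integers $k\ge1$ define

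$$\|x\|_k^2:=k^{-2}|x^{\rm s}|^2+\sum_{l=1}^rk^{-2l}|x^{(l)}|^2 .$$

Since $(A^jx)^{(l)}=Q^j\sum_{i\le l}\binom j{l-i}x^{(i)}$, we have

$$\frac{|x|}{k^r}\le\|x\|_k\le\frac{|x|}k,\qquad\|x\|_{2k}\le\|x\|_k\le2^r\|x\|_{2k},\qquad\|A^jx\|_k\le C\|x\|_k\ \ (0\le j\le k). \tag{2.4}$$

**Lemma 2.1.** *There is a constant $k_0$ such that the following hold for $k\ge k_0$.*

*i) There is a linear map, the* cutoff, *that sends each nominal trajectory $z_0,\dots,z_{k-1}$ to a nominal trajectory with $x'_0=x_0$, $x'_k=0$ and*

$$|z'_t|\le C|z_0|+C\sum_{|s-t|\le C}|z_s|,\qquad|v'_t|\le C\sum_{|s-t|\le C}|v_s|+\frac Ck\sum_s|v_s|+\frac C{k^{r+1}}\sum_s|x_s|,$$

*where all sums are restricted to $0\le s<k$.*

*ii) There is a nominal trajectory, linear in $x$, that leads from $x$ to $0$ in $k$ steps with $|v_t|\le C\|x\|_k$ and $|z_t|\le Ck^r\|x\|_k$.*

We call the trajectory in (ii), extended by zeros, the *$k$-step steering of $x$*.

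**Lemma 2.2.** *Let $w_{s,t}:=\sum_{s\le i<t}A^{t-1-i}\xi_i$. Then $\mathbb E|w_{0,k}|^2\ge ck^{2r-1}$ for $k\ge k_0$. For each integer $m\ge1$ there is $C_m$ such that, for all $k\ge1$ and $b>0$,*

$$\mathbb P\Big(\max_{0\le s\le t\le mk}\|w_{s,t}\|_k\ge b\Big)\le C_m\exp(-kb^2/C_m).$$

## 3 Optimal Causal Control Policies

**Proposition 3.1.** *If $T\ge CL^2$, then $\Delta^*\asymp L^{-2/(2r-1)}$.*

The lower bound comes from a trade-off between the size of the state and the control effort. We will apply the same trade-off to the receding horizon controller.

**Lemma 3.2.** *For any admissible causal policy let $\bar X:=T^{-1}\sum_{t<T}\mathbb E|x_t|^2$. Then $k^{1-2r}\bar X+k\Delta\ge c$ whenever $k_0\le k\le T/2$.*

*Proof.* Write

$$x_{t+k}=(A^kx_t+w_{t,t+k})+\sum_{j<k}A^{k-1-j}Bv_{t+j}.$$

The first term has mean square at least $ck^{2r-1}$, because $w_{t,t+k}$ is centered and independent of $x_t$. By (2.4), the second has mean square at most $Ck^{2r-1}\sum_{j<k}\mathbb E|v_{t+j}|^2$. Hence $k^{1-2r}\mathbb E|x_{t+k}|^2+\sum_{j<k}\mathbb E|v_{t+j}|^2\ge c$. Sum over $0\le t<T-k$. □

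### Proof of Proposition 3.1

Admissibility gives $\bar X\le CL^2$. Lemma 3.2 with $k$ a large multiple of $\kappa:=\lfloor L^{2/(2r-1)}\rfloor$ proves the lower bound.

For the upper bound, put $b_j:=\epsilon L(j/\kappa)^{1/4}$ for a small constant $\epsilon$, and divide time into consecutive epochs. An epoch starting at $s$ has length $J$ equal to the first $j\ge1$ for which $j^r\|w_{s,s+j}\|_j\ge b_j$ or $j=\kappa$. For large $L$ we have $J\ge k_0$, and $j^{r-1}\le b_j$ for all $j\le\kappa$. Thus (2.4) bounds the overshoot in the last step:

$$J^r\|w_{s,s+J}\|_J\le Cb_J .$$

At the end of each epoch, start the $J$-step steering of $w_{s,s+J}$. Apply the sum of all steering inputs in progress. This policy is causal.

At any time, $z_t$ is the sum of the free response to the current epoch's noise and the steerings in progress. The former has norm at most $\epsilon L$. A steering with $j\le J<2j$ has norm at most $Cb_j$. At most four of these are in progress, since their epochs are disjoint and lie in $[t-4j,t]$. Summing over dyadic $j\le\kappa$ gives $|z_t|\le C\epsilon L$, and we fix $\epsilon$ so that the policy is admissible.

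Let $E(j):=b_j^2j^{1-2r}\asymp(\kappa/j)^{2r-3/2}$. A steering of length $J$ has energy $\sum|v_t|^2\le CE(J)$. The weights $(J/\kappa)^{1/4}$ of the steerings in progress have a bounded sum. By the Cauchy–Schwarz inequality, the total input energy is therefore at most $C\sum(\kappa/J)^{1/4}E(J)$, summed over epochs. Lemma 2.2 gives

$$\mathbb P\big(j\le J<\min\{2j,\kappa\}\big)\le C\exp(-E(j)/C).$$

Hence $\mathbb E[(\kappa/J)^{1/4}E(J)]\le C$ and $\mathbb EJ\ge c\kappa$. The epochs are i.i.d., so Wald's identity bounds the expected energy up to time $T$ by $C(T+\kappa)/\kappa$. □

## 4 Affine Control Policies and the Cost of a Tube

An affine policy has the form $z_t=\bar z_t+\sum_{s<t}Z_{t,s}\xi_s$, where $\bar z$ is a nominal trajectory. The *response* to $\xi_s$ is the sequence of matrices $Z_{t,s}$, $t>s$, with state and input blocks $X_{t,s}$ and $V_{t,s}$. Its columns are nominal trajectories, and $X_{s+1,s}=I$. A *tube* is a family of responses.

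Write $\|f\|_\Xi:=\max_{\xi\in\Xi}f^\top\xi$, which is a norm by **A2**, and $\|V\|_M^2:=\operatorname{tr}(VMV^\top)$. For a sequence $\boldsymbol z=(z_0,\dots,z_{j-1})$ define

$$\begin{array}{rl}\Psi(\boldsymbol z):=\min&\displaystyle\sum_{0\le s<t<j}\|V_{t,s}\|_M^2\\ \text{s.t.}&\displaystyle\sum_{s<t}\|Z_{t,s}^\top f\|_\Xi\le L-|f^\top z_t|\quad\text{for }t<j\text{ and all rows }f^\top\text{ of }F.\end{array} \tag{4.1}$$

We call the left sides the *widths* of the tube. Define $\Psi_+$ by adding the corresponding constraints at $t=j$, for the rows of $(F_+\ 0)$ and $x_j:=Ax_{j-1}+Bv_{j-1}$. Both functions are convex, with value $+\infty$ if no tube is feasible. Since $F$ has full column rank, every feasible tube satisfies

$$\sum_{s<t}\|Z_{t,s}\|\le CL\quad(t<j). \tag{4.2}$$

By the symmetry of $\Xi$, the receding horizon controller solves

$$\min\ \sum_{t<N}|\bar v_t|^2+\theta\,\Psi_+(\bar{\boldsymbol z})\quad\text{over nominal trajectories of length }N\text{ from }x. \tag{4.3}$$

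Let $\tau:=\lceil L^{1/r}\rceil$. The *narrow response* steers the columns of $I$ to zero in $\lfloor c\tau\rfloor$ steps. By Lemma 2.1 it costs at most $C/\tau$, and its terms have norm at most $C\tau^{r-1}$. We fix $c\le1$ so small that a tube of narrow responses has all widths, including the terminal ones, at most $L/4$.

We will compare (4.1) with the stationary problem over a single infinite response with $X_0=I$:

$$\psi:=\min\Big\{\sum_{j\ge0}\|V_j\|_M^2\ :\ \sum_{j\ge0}\|Z_j^\top f\|_\Xi\le L\text{ for all rows }f^\top\text{ of }F\Big\}. \tag{4.4}$$

The minimum is attained, by termwise compactness and Fatou's lemma. The narrow response is strictly feasible, so there are Lagrange multipliers $\lambda_f\ge0$. Every summable response then satisfies

$$\sum_j\Big(\|V_j\|_M^2+\sum_f\lambda_f\|Z_j^\top f\|_\Xi\Big)\ge g:=\psi+L\sum_f\lambda_f, \tag{4.5}$$

with equality at the optimum. Inserting the narrow response gives $g\le C/\tau$. Consequently the seminorm

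$$\ell(z):=\sum_f\lambda_f|f^\top z|\quad\text{satisfies}\quad\ell(z)\le C\tau^{-r-1}|z|. \tag{4.6}$$

This is the spurious running cost of the introduction. For $\boldsymbol z$ of length $j$, put $\Gamma(\boldsymbol z):=\Psi(\boldsymbol z)-j\psi$ and $\Gamma_+(\boldsymbol z):=\Psi_+(\boldsymbol z)-j\psi$. Call $\boldsymbol z$ *central* if $\max_t|z_t|\le c_1L$. Here $c_1$ is fixed so that all right sides in (4.1), including the terminal ones, are then at least $L/2$.

**Proposition 4.1.** *If $T\ge CL^2$, then $\Delta_{\rm aff}\asymp L^{-1/r}$.*

**Proposition 4.2.** *The following hold with constants independent of the lengths of the sequences.*

*i) $\Gamma(\boldsymbol 0)\le0$, and $\Gamma_+(\boldsymbol z)\ge\Gamma(\boldsymbol z)\ge\sum_t\ell(z_t)-C$ for every $\boldsymbol z$.*

*ii) If $\boldsymbol z,\boldsymbol z'$ are central, then $\Gamma_+(\boldsymbol z)\le\Gamma(\boldsymbol z)+C$, and their concatenation satisfies $|\Gamma(\boldsymbol z\boldsymbol z')-\Gamma(\boldsymbol z)-\Gamma(\boldsymbol z')|\le C$.*

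*iii) If two central sequences of equal length differ only within $j$ consecutive times, then their values of $\Gamma$ differ by at most $C(j+\tau)\tau^{-r-1}\max_t|z_t-z'_t|$. The same holds for $\Gamma_+$.*

We also need to know that $\ell$ detects every critical mode.

**Lemma 4.3.** *We have $\psi\ge c/\tau$. For $k\ge C\tau$ and all $x$,*

$$\|A^kx\|_k\le\tfrac12\|x\|_k+C(\tau/k)^{r+1}\sum_{j<k}\ell(A^jx,0).$$

### Proof of Proposition 4.1

Since $x_0=0$, the zero nominal trajectory is optimal, and $T\Delta_{\rm aff}=\Psi(\boldsymbol 0)$. Proposition 4.2(i) gives $\psi-C/T\le\Delta_{\rm aff}\le\psi$. Lemma 4.3 and $\psi\le g$ give $\psi\asymp1/\tau$. □

### Proof of Proposition 4.2

Given prices $\nu_{t,f}\ge0$ and a time interval $I$, write $\nu(I):=\sum_{t\in I}\sum_f\nu_{t,f}$. The Lagrangian cost of response $s$ on $I$ is

$$\mathcal L_s(I):=\sum_{t\in I,\ t>s}\Big(\|V_{t,s}\|_M^2+\sum_f\nu_{t,f}\|Z_{t,s}^\top f\|_\Xi\Big).$$

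Times outside the horizon contribute nothing, and the input at the terminal stage is zero. The following lemma bounds the cost of terminating all old responses.

**Lemma 4.4.** *Let $t\ge\tau$ and $I_0:=[t-\tau,t)$. Suppose that a tube satisfies (4.2) on $I_0$, and that $L\nu(I)\le\beta$ for all intervals $I$ of length $\tau$. Then the responses with $s<t-\tau$ can be replaced by responses that vanish from time $t$ on and have total Lagrangian cost at most*

$$\sum_{s<t-\tau}\mathcal L_s([0,t))+C\Big(\sum_{t'\in I_0}\sum_s\|V_{t',s}\|_M^2+L\nu(I_0)+\sqrt{1+\beta}\Big).$$

**Part 1: local bounds.** Let $\boldsymbol z$ be central, and consider either $\Psi(\boldsymbol z)$ or $\Psi_+(\boldsymbol z)$. The narrow tube is strictly feasible, so there are an optimal tube and multipliers $\nu$. Each response minimizes its own total Lagrangian cost. Put $\mathcal E(I):=\sum_s\mathcal L_s(I)$. Complementary slackness gives

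$$\mathcal E(I)\ge\sum_{t\in I}\sum_s\|V_{t,s}\|_M^2+\tfrac L2\nu(I). \tag{4.7}$$

We claim that

$$\beta:=2\max_{|I|=\tau}\mathcal E(I)\le C. \tag{4.8}$$

Let $I=[t_1,t_2)$ meet the horizon, and put $\hat I:=[t_1-\tau,t_2+\tau)$. By Lemma 4.4 and optimality, the responses with $s<t_1-\tau$ contribute at most $C\mathcal E(\hat I\setminus I)+C\sqrt{1+\beta}$ to $\mathcal E(I)$. Compare the responses with $t_1-\tau\le s<t_2$ with narrow responses. They contribute at most

$$C(1+|I|/\tau)+\tfrac L4\nu(\hat I)\le C(1+|I|/\tau)+\tfrac12\mathcal E(\hat I).$$

Adding the two bounds and absorbing $\frac12\mathcal E(I)$, we obtain

$$\mathcal E(I)\le C\big(\mathcal E(\hat I)-\mathcal E(I)\big)+C\big(1+|I|/\tau+\sqrt\beta\big).$$

Thus $\mathcal E(I)\le\frac C{C+1}\mathcal E(\hat I)+1+|I|/\tau+\sqrt\beta$. Iterate this from an interval of length $\tau$. The lengths grow linearly, the coefficients decay geometrically, and $\mathcal E$ is bounded by its finite total. It follows that $\beta\le C(1+\sqrt\beta)$, which proves (4.8).

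**Part 2: statement (iii).** Weak duality with the multipliers of $\boldsymbol z$ gives

$$\Psi(\boldsymbol z')\ge\Psi(\boldsymbol z)-\sum_{t,f}\nu_{t,f}|f^\top(z_t-z'_t)|.$$

By (4.7) and (4.8), $\nu(I)\le C(|I|+\tau)\tau^{-r-1}$. Exchanging the two sequences proves the claim. The same argument applies to $\Psi_+$.

**Part 3: statement (i).** Using the stationary optimum for every $s$ gives $\Gamma(\boldsymbol 0)\le0$. Let $\boldsymbol z$ be central, of length $j\ge\tau$. Apply Lemma 4.4 at time $j$ to its optimal tube, with the constant prices $\lambda$. The error term is at most $C$, by Part 1 and $g\le C/\tau$. Each of the $j-\tau$ new responses satisfies (4.5). Hence

$$(j-\tau)g\le\Psi(\boldsymbol z)+\sum_{t<j}\sum_f\lambda_f(L-|f^\top z_t|)+C.$$

This inequality is trivial for $j<\tau$. As $\tau g\le C$, it proves (i) for central sequences.

If $\Gamma(\boldsymbol z)$ is finite, then $|z_t|\le CL$, so $\epsilon\boldsymbol z$ is central for a constant $\epsilon\in(0,1]$. Convexity gives $\Gamma(\epsilon\boldsymbol z)\le\epsilon\Gamma(\boldsymbol z)$, and the general case follows.

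**Part 4: statement (ii).** Restricting a tube to the two segments shows that $\Psi(\boldsymbol z\boldsymbol z')\ge\Psi(\boldsymbol z)+\Psi(\boldsymbol z')$. It remains to prove

$$\Psi_+(\boldsymbol z\boldsymbol z')\le\Psi(\boldsymbol z)+\Psi(\boldsymbol z')+C, \tag{4.9}$$

where $\boldsymbol z$ has length $j$ and may be empty. Let $\nu$ be the multipliers of the left side. By Part 1, $L\nu(I)\le C$ on intervals of length $\tau$.

Take optimal tubes for $\Psi(\boldsymbol z)$ and $\Psi(\boldsymbol z')$. In the first, terminate the responses with $s<j-\tau$ by Lemma 4.4, and replace the remaining ones by narrow responses. By Part 1, applied also to $\Psi(\boldsymbol z)$, this adds at most $C$ to its Lagrangian cost. The second tube has terminal widths at most $CL$ by (4.2), so the terminal prices also add at most $C$.

The two original tubes satisfy the constraints on their own segments. The Lagrangian of $\Psi_+(\boldsymbol z\boldsymbol z')$, evaluated at the combined tube, is therefore at most the right side of (4.9). Its minimum over tubes equals the left side. □

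## 5 Receding Horizon Control Policies

The following theorem is our main result. It is stated in the original units of (2.1).

**Theorem 5.1.** *Suppose that **A1**–**A4** hold, and put $G:=\sigma^{-1/(r(2r-1))}$. There are constants $\sigma_0,C_*>0$ such that, for $\sigma\le\sigma_0$ and $T\ge C_*\sigma^{-2}$,*

$$\Delta^*\asymp\sigma^{2/(2r-1)},\qquad\Delta_{\rm aff}/\Delta^*\asymp G.$$

*If moreover $N\ge\sigma^{-2/(2r-1)}$ and $(C_*\log T)^{2r/(2r-1)}/G\le\theta\le1$, then the receding horizon controller satisfies*

$$\frac{\Delta_\theta}{\Delta^*}\asymp(\theta G)^{2/(2r+1)},\qquad\frac1T\sum_{t<T}\mathbb E|x_t|^2\asymp(\theta G)^{-2(2r-1)/(2r+1)}.$$

The two extreme values of $\theta$ give the results announced in the introduction.

**Corollary 5.2.** *Under **A1**–**A4**, let $\sigma\le\sigma_0$, $N\ge\sigma^{-2/(2r-1)}$ and $C_*\sigma^{-2}\le T\le\exp(\sigma^{-1/(2r^2)}/C_*)$.*

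*i) The standard controller satisfies $\Delta_1\asymp\sigma^{(2r+2)/(r(2r+1))}$, that is,*

$$\frac{\Delta_1}{\Delta^*}\asymp\Big(\frac{\Delta_{\rm aff}}{\Delta^*}\Big)^{2/(2r+1)}.$$

*ii) For $\theta=(C_*\log T)^{2r/(2r-1)}/G$, we have $\Delta_\theta/\Delta^*\asymp(\log T)^{4r/(4r^2-1)}$.*

**Remark 1.** *The dual affine bound of [9] lies between the unconstrained and the constrained optimal costs. Since $\Delta^*/\Delta_{\rm aff}\to0$, the gap computed in [9] is here asymptotically equal to the true suboptimality of the affine policy. It overestimates that of the closed loop by a factor of order $\sigma^{-1/(r(2r+1))}$.*

The proof rests on a contraction property that holds at every intermediate scale. Returning to normalized units, define

$$\mu:=\theta\tau^{-r-1},\qquad a_k:=\mu k^r,\qquad H_k:=ka_k^2,\qquad\mathcal B_k:=\{x:\|x\|_k\le a_k\}.$$

Inputs of size $a_k$ steer any state in $\mathcal B_k$ to zero in $k$ steps. Their energy and the accumulated running cost $\theta\ell$ are both $O(H_k)$.

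**Proposition 5.3.** *There are an integer $m$ and constants $c_0,\eta_0\in(0,1]$ and $H_0\ge1$ with the following property. Let $N\ge L^{2/(2r-1)}$ and $0<\theta\le1$. Let $k$ be even, with $H_k\ge H_0$ and $k^ra_k\le c_0L$. Then the controller applies an input $|v|\le Ca_k$ at every state in $\mathcal B_k$. Suppose in addition that*

$$\|w_{s,t}\|_k\le\eta_0a_k\quad\text{for all }0\le s\le t\le mk. \tag{5.1}$$

*If the closed loop starts in $\mathcal B_k$, then $x_{mk}\in\mathcal B_{k/2}$. If it starts at $0$, then $x_t\in\mathcal B_{k/2}$ for all $t\le mk$.*

### Proof of Proposition 5.3

Write $a:=a_k$, $H:=H_k$ and $[x]:=\|x\|_k/a$. Assume (5.1) with a parameter $\eta\le1$ in place of $\eta_0$. The definitions and hypotheses give

$$H=\mu k^{r+1}a,\qquad H\le(k/\tau)^{2r+1},\qquad H\le(N/k)^{2r-1}.$$

Thus $k/\tau$ and $N/k$ tend to infinity with $H$.

We use a radius $\rho\ge1$ and a small number $\delta>0$. Constants $C_\rho$ may depend on $\rho$, but neither $C$ nor $C_\rho$ depends on $m$ or $\delta$. We write $o(1)$ for a quantity that tends to zero as $H\to\infty$ and $\eta\to0$, for fixed $\rho,m,\delta$, uniformly in everything else.

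For a sequence of any length, put

$$\mathcal D(\boldsymbol z):=\frac1H\sum_t\big(|v_t|^2+\theta\ell(z_t)\big),\qquad\mathcal J(\boldsymbol z):=\frac1H\Big(\sum_t|v_t|^2+\theta\Gamma(\boldsymbol z)\Big).$$

Define $\mathcal J_+$ in the same way with $\Gamma_+$. By (4.3), the controller's plan minimizes $\mathcal J_+$. Let $U(x)$ denote the minimum.

Proposition 4.2 shows that $\mathcal J_+\ge\mathcal J\ge\mathcal D-o(1)$ and $\mathcal J(\boldsymbol 0)=o(1)$. On central sequences, $\mathcal J_+=\mathcal J+o(1)$, and $\mathcal J$ is additive under concatenation up to $o(1)$. Every sequence to which we apply these last facts will satisfy $[x_t]\le C_\rho$ and $|v_t|\le C_\rho\sqrt H$, hence $|z_t|\le C_\rho k^ra$. We choose $c_0$, depending on $\rho$, so that this is at most $c_1L/2$.

**Part 1: $\mathcal D$ controls the state.** Consider a trajectory over $k$ steps, either nominal or driven by noise as above. By (2.4), its deviation from the free motion $A^jx_0$ is at most $C\sqrt{\mathcal D}+\eta$ in the norm $[\cdot]$. Lemma 4.3 and (4.6) then give

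$$[x_k]\le\tfrac12[x_0]+C(\mathcal D+\sqrt{\mathcal D}+\eta).$$

Apply this to consecutive blocks of a longer trajectory, with $\mathcal D$ now denoting its total. If it contains $p$ full blocks, then

$$\max_t[x_t]\le C\big([x_0]+\mathcal D+\sqrt{\mathcal D}+\eta\big),\qquad\sum_{l\le p}[x_{lk}]^2\le C\big([x_0]^2+\mathcal D+\mathcal D^2+p\eta^2\big). \tag{5.2}$$

For nominal trajectories these bounds hold with $\eta=0$ and for any length.

**Part 2: properties of a plan.** Let $[x]\le\rho$. Compare the $k$-step steering of $x$ with the zero sequence, using Proposition 4.2(iii). This gives

$$-o(1)\le U(x)\le C([x]+[x]^2)+o(1). \tag{5.3}$$

The optimal plan $\bar{\boldsymbol z}$ therefore has $\mathcal D(\bar{\boldsymbol z})\le C_\rho$. By (5.2) it satisfies $[\bar x_t]\le C_\rho$, so it is central.

Since $N/k\to\infty$, (5.2) also provides $l$ with $3\le l\le N/k-3$ and $[\bar x_{lk}]=o(1)$. Let $\bar{\boldsymbol z}^\sharp$ follow the plan until time $lk$ and then use the $k$-step steering. The discarded tail has $\mathcal J\ge-o(1)$, and the new tail has $\mathcal J\le o(1)$. Hence

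$$\mathcal J(\bar{\boldsymbol z}^\sharp)\le U(x)+o(1). \tag{5.4}$$

This truncated plan agrees with $\bar{\boldsymbol z}$ up to time $2k$ and vanishes during the last $k$ steps.

Next let $t\le k$ and $\tau\le j\le k$. Perturb the plan by a small input $\epsilon e$ at time $t$, with $|e|=1$, followed by the $j$-step steering of $\epsilon Be$. The steering inputs are $\epsilon Y_ie$ for $1\le i\le j$, where $Y_i$ depends only on $i,j$ and $\|Y_i\|\le C/j$. The perturbation has size at most $C|\epsilon|j^{r-1}$, so it changes $\theta\Gamma_+$ by at most $C|\epsilon|\mu j^r$. Letting $\epsilon\to0$ with either sign, optimality yields

$$\Big|\bar v_t+\sum_{i=1}^jY_i^\top\bar v_{t+i}\Big|\le C\mu j^r. \tag{5.5}$$

Taking $j=k$ and using $\sum|\bar v_i|^2\le C_\rho H$, we find

$$|\bar v_t|\le C_\rho a\quad(t\le k). \tag{5.6}$$

**Part 3: the closed loop follows its plans.** Let $\boldsymbol z$ be the closed-loop trajectory. Suppose that $[x_t]\le\rho$ on an interval $[t_1,t_2]\subseteq[0,mk]$. We claim that

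$$U(x_{t_2})+\mathcal D(z_{t_1},\dots,z_{t_2-1})\le U(x_{t_1})+o(1). \tag{5.7}$$

Shift time so that $t_1=0$, and let $t\le\min\{\delta k,t_2\}$. Denote the plans made at times $0$ and $t$ by $\bar{\boldsymbol z}$ and $\bar{\boldsymbol z}'$. Put $d_t:=x_t-\bar x_t$. By (5.6), $[d_t]\le C_\rho\delta+\eta$. Let $\boldsymbol e$ be the $k$-step steering of $d_t$. By Proposition 4.2(iii) and the Cauchy–Schwarz inequality, adding $\pm\boldsymbol e$ to the sequences below changes $\mathcal J$ by at most $C_\rho[d_t]$.

Delete the first $t$ terms of $\bar{\boldsymbol z}^\sharp$, append $t$ zeros, and add $\boldsymbol e$. This gives a candidate plan $\tilde{\boldsymbol z}$ from $x_t$. Additivity and (5.4) imply

$$U(x_t)\le\mathcal J_+(\tilde{\boldsymbol z})\le U(x_0)-\mathcal D(\bar z_0,\dots,\bar z_{t-1})+C_\rho[d_t]+o(1). \tag{5.8}$$

Conversely, follow $\bar{\boldsymbol z}$ for $t$ steps, continue with $\bar{\boldsymbol z}'^\sharp-\boldsymbol e$, and delete the last $t$ zeros. This is a candidate plan from $x_0$. By (5.6) and Proposition 4.2(iii), its first $t$ terms have $\mathcal J\le C_\rho\delta+o(1)$. Hence

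$$U(x_0)\le U(x_t)+C_\rho\delta+o(1).$$

Together with (5.8), this shows that $\tilde{\boldsymbol z}$ is within $C_\rho\delta+o(1)$ of optimal at $x_t$. Since $\Gamma_+$ is convex,

$$\mathcal J_+(\tilde{\boldsymbol z})-U(x_t)\ge\frac1H\sum_i|\tilde v_i-\bar v'_i|^2 .$$

The inputs of $\boldsymbol e$ have energy at most $CH[d_t]^2$. Therefore

$$\sum_{i\le k}|\bar v_{t+i}-\bar v'_i|^2\le\big(C_\rho\delta+o(1)\big)H.$$

Now apply (5.5) with $j=\lceil\sqrt\delta\,k\rceil$ to $\bar v_t$ and to the applied input $v_t=\bar v'_0$, and subtract:

$$|v_t-\bar v_t|\le C\Big(\frac{(C_\rho\delta+o(1))H}j\Big)^{1/2}+C\mu j^r\le\big(C_\rho\delta^{1/4}+o(1)\big)a .$$

This holds throughout the window, so the bound on the deviation improves to $[d_t]\le C_\rho\delta^{5/4}+o(1)$. By (4.6) and (5.6), the values of $\mathcal D$ on the first $t$ terms of $\boldsymbol z$ and $\bar{\boldsymbol z}$ also differ by at most $C_\rho\delta^{5/4}+o(1)$.

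Thus (5.8) proves (5.7) on windows of length at most $\delta k$, with an additional error $C_\rho\delta^{5/4}$. Summing over at most $Cm/\delta$ windows gives a total error $C_\rho m\delta^{1/4}+o(1)$. Since $\delta$ is arbitrary, (5.7) follows.

**Part 4: contraction.** Let $[x_0]\le1$. Suppose that $[x_s]\le\rho$ for all $s\le t$, where $t<mk$. By (5.3) and (5.7),

$$\mathcal D(z_0,\dots,z_t)\le C+o(1),$$

since the last term contributes at most $C_\rho/k$. Then (5.2) gives $[x_{t+1}]\le C+o(1)$, with $C$ independent of $\rho$ and $m$. Fix $\rho$ larger than this constant. By induction, $[x_t]\le\rho$ for all $t\le mk$, and the total $\mathcal D$ is at most $C$.

The second bound in (5.2) now provides $l\le m$ with $[x_{lk}]\le Cm^{-1/2}+o(1)$. Applying (5.3), (5.7) and (5.2) from time $lk$ gives

$$[x_{mk}]\le Cm^{-1/4}+o(1).$$

If $x_0=0$, the same argument from time $0$ gives $[x_t]=o(1)$ for all $t\le mk$. By (2.4), $[x]\le4^{-r}$ implies $x\in\mathcal B_{k/2}$. We finish by choosing $m$ large, and then $H_0$ large and $\eta_0$ small. The input bound is (5.6). □

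### Proof of Theorem 5.1

The first two estimates are Propositions 3.1 and 4.1. For the closed loop, put $k_*:=\mu^{-2/(2r+1)}$. Direct substitution gives

$$H_k=(k/k_*)^{2r+1},\qquad k_*\asymp\frac{L^{2/(2r-1)}}{(\theta G)^{2/(2r+1)}},\qquad\Big(\frac{k^ra_k}L\Big)^{2r+1}\asymp\frac{H_k^{2r}}{(\theta G)^{2r-1}}. \tag{5.9}$$

Let $k$ range over powers of two. Let $\underline k$ be the first with $H_k\ge H_0$, and $\bar k$ the first with $H_k\ge C_1\log T$, where $C_1$ is a large constant. If $C_*$ is large in terms of $C_1$, then (5.9) shows that Proposition 5.3 applies for $\underline k\le k\le\bar k$. By Lemma 2.2, condition (5.1) fails on any given time window with probability at most $p_k:=C\exp(-H_k/C)$.

Put $\pi_k:=\max_{t<T}\mathbb P(x_t\notin\mathcal B_k)$. Apply Proposition 5.3 from time $t-mk$, or from time $0$ if $t<mk$. This gives $\pi_{k/2}\le\pi_k+p_k$.

At the top scale, use $\mathcal B_{\bar k/2}\subseteq\mathcal B_{\bar k}$ and chain at most $T$ windows back to time $0$. This gives $\pi_{\bar k}\le Tp_{\bar k}\le T^{-3}$ for a suitable $C_1$. Hence

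$$\pi_k\le T^{-3}+C\exp(-H_k/C)\qquad(\underline k\le k\le\bar k).$$

On $\mathcal B_k$ we have $|v|^2\le CH_k/k_*$ and $|x|^2\le H_k^2k_*^{2r-1}$. In all cases $|z_t|\le CL$. Summing over the dyadic scales gives, for every $t<T$,

$$\mathbb E|v_t|^2\le C/k_*+CL^2T^{-3},\qquad\mathbb E|x_t|^2\le Ck_*^{2r-1}+CL^2T^{-3}.$$

The last terms are negligible, because $T\ge L^2$ and $1\le k_*\le CL^2$. Thus $\Delta_\theta\le C/k_*$ and $\bar X\le Ck_*^{2r-1}$.

Each of these upper bounds forces the other to be sharp. Lemma 3.2 with $k$ a large multiple of $k_*$ gives $\Delta_\theta\ge c/k_*$. With $k$ a small multiple of $k_*$ it gives $\bar X\ge ck_*^{2r-1}$. The theorem follows from (5.9) on restoring the original units. □

## 6 Examples

### 6.1 Buffers and Integrators

Let $J_x=0$ and let $A_0$ have spectral radius one. Then $P=0$, so $\sigma^2\Delta$ is the entire cost per step, and the ratios in Theorem 5.1 are ratios of total costs.

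A network of buffers with $A_0=I$ has $r=1$. Its optimal, receding horizon and affine costs per step are of order $\sigma^4$, $\sigma^{10/3}$ and $\sigma^3$. Under the standard controller, the root mean square state is of order $\sigma^{1/3}$, although the capacity is of order one. Taking $\theta=\sigma(C_*\log T)^2$ reduces the cost to order $\sigma^4(\log T)^{4/3}$.

For a double integrator, $r=2$, and the three costs are of order $\sigma^{8/3}$, $\sigma^{13/5}$ and $\sigma^{5/2}$.

### 6.2 Fast Sampling

The same loss occurs with positive definite state weights when a plant driven by white noise is sampled quickly. Consider

$$x_{t+1}=x_t+h(A_cx_t+B_cu_t)+\sqrt h\,\xi_t,\qquad\|F_xx_t+hF_uu_t\|_\infty\le1,$$

where $A_c$ is arbitrary, $B_c$ is invertible, and $J_x,J_u\succ0$. We assume **A2**, full column rank of $(F_x\ F_u)$, and **A4** for the pair $(I,B_c)$ with input $hu$. The terminal cost is the Riccati cost, as before.

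**Corollary 6.1.** *Let $h$ be small, $N\ge1/h$ and $C/h\le T\le\exp(h^{-1/4}/C)$. Then the optimal average cost is bounded as $h\to0$. The average cost of the best affine policy is of order $h^{-1/2}$, and that of the standard receding horizon controller is of order $h^{-1/3}$.*

*Proof.* Change coordinates so that $B_c=J_u=I$. With input $hu$, this is problem (2.1) with $\sigma=\sqrt h$ and weights $(h^2J_x,I)$, and the average cost is $(\operatorname{tr}(PM)+\Delta)/h$. Comparison with the feedback $u=-(A_c+I)x$ gives $P=O(h)$. Hence $A$ and $B$ equal $I+O(h)$, and $F$ converges to a matrix of full column rank.

The proofs in Sections 3–5 use **A3** only through (2.4) and Lemmas 2.1, 2.2 and 4.3. Apart from the lower bound on $\Delta^*$, which is not needed here, they use only scales $k\le1/h$. On these scales (2.4) and Lemmas 2.1 and 2.2 hold uniformly with $r=1$ and $Q=A$. Indeed, their proofs require only that $Q^{\pm j}$ be bounded over the time window concerned.

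Lemma 4.3 is verified for this case at the end of the appendix. Thus $\Delta^*\le Ch$, $\Delta_{\rm aff}\asymp h^{1/2}$ and $\Delta_1\asymp h^{2/3}$. □

## 7 Conclusion

For symmetric problems with critical modes of a common Jordan size and small noise, we have determined the order of the closed-loop suboptimality of receding horizon affine control. The loss arises because the planner charges for room that it will almost never need. Longer prediction horizons do not remove it, whereas reducing the planned covariance removes all but a polylogarithmic factor.

We have not treated asymmetric constraints, Jordan blocks of unequal size, output feedback, short prediction horizons, or the limit $T\to\infty$ at fixed noise level. The dependence of the constants on the problem data has not been quantified.

## A Appendix

Let $\nabla$ denote the forward difference, and let $B_l$ be the block row of $B$ corresponding to $x^{(l)}$. For a nominal trajectory put $y^{(l)}_t:=Q^{-t}x^{(l)}_t$. Then

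$$\nabla y^{(l)}_t=y^{(l-1)}_t+Q^{-t-1}B_lv_t. \tag{A.1}$$

Consequently, for $0\le l\le r$, the difference $\nabla^{r-l}y^{(r)}_t-y^{(l)}_t$ is a bounded linear function of $v_t,\dots,v_{t+r-1}$.

### Proof of Lemma 2.1

Fix a smooth function $\chi$ equal to one on $(-\infty,\frac14]$ and zero on $[\frac12,\infty)$. Write $\chi_t:=\chi(t/k)$ and $y:=y^{(r)}$. Define

$$\hat x^{(l)}_t:=Q^t\,\nabla^{r-l}(\chi y)_t,\qquad\hat x^{\rm s}_t:=\chi_tS^tx^{\rm s}_0,$$

and the defects $d_0:=x_0-\hat x_0$ and $d_{t+1}:=A\hat x_t-\hat x_{t+1}$.

By controllability, a fixed linear rule steers any state to zero in $n$ steps. For each $t$, add to $(\hat x,0)$ the trajectory that starts at time $t$ from $d_t$ and follows this rule. The result is a nominal trajectory from $x_0$ that vanishes before time $k$. Its term at time $t$ is a bounded linear function of $z_0$ and of the $z_s$ with $|s-t|\le C$. This proves the first bound in (i).

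For the second, note that $|v'_t|\le C\sum_{t-n<s\le t}|d_s|$. By (A.1) and the exponential decay of $S^t$,

$$|d_0|\le C\sum_{s<r}|v_s|,\qquad|d_{t+1}|\le C|\nabla^r(\chi y)_t|+Ck^{-r-1}|x_0|.$$

The product rule gives

$$|\nabla^r(\chi y)_t|\le C\sum_{t\le s<t+r}|v_s|+C\sum_{i<r}k^{i-r}\max_{s\le3k/4}|\nabla^iy_s|.$$

Let $q$ be the polynomial of degree less than $r$ that agrees with $y$ at $0,\dots,r-1$. For $i<r$ and $s\le3k/4$, repeated summation gives $|\nabla^i(y-q)_s|\le Ck^{r-1-i}\sum|v_t|$. Equivalence of norms on polynomials gives

$$|\nabla^iq_s|\le Ck^{-i-1}\sum_{t\le3k/4}|q_t|\le Ck^{-i-1}\Big(\sum_t|x_t|+k^r\sum_t|v_t|\Big).$$

Combining these estimates proves (i). Statement (ii) follows by applying (i) to the free motion $(A^tx,0)$ and using (2.4). □

### Proof of Lemma 2.2

Since $M\succ0$, we have $\mathbb E|w_{0,k}|^2\ge c\sum_{j<k}\binom j{r-1}^2\ge ck^{2r-1}$.

Let $\tilde A$ and $\tilde\xi_i$ be the critical parts of $A$ and $\xi_i$. For $|j|\le mk$, the operator norm of $\tilde A^j$ with respect to $\|\cdot\|_k$ is at most $C_m$. The critical part of $w_{s,t}$ equals $\tilde A^t(\mathcal M_t-\mathcal M_s)$, where $\mathcal M_t:=\sum_{i<t}\tilde A^{-1-i}\tilde\xi_i$. This martingale has increments of norm at most $C_m/k$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives the claimed tail bound for the critical part.

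The stable part has $\|\cdot\|_k$-norm at most $C/k$. It can be absorbed if $b\ge2C/k$. For smaller $b$, the claim is trivial once $C_m$ is large. □

### Proof of Lemma 4.4

For $s<t-\tau$, let $e_s:=\sum_{t'\in I_0}\|V_{t',s}\|_M^2$ and $m_s:=\sum_{t'\in I_0}\|Z_{t',s}\|$. There are two ways to replace response $s$.

The first is to keep it before $I_0$ and apply the cutoff to its columns on $I_0$. By Lemma 2.1(i), its total Lagrangian cost is then at most

$$\mathcal L_s([0,t))+Ce_s+C\tau^{-2r-1}m_s^2+p_s,$$

where $p_s$ is the price of its new contribution to the widths on $I_0$. The first bound in Lemma 2.1(i), together with (4.2), gives $\sum_sp_s\le CL\nu(I_0)$.

The second is to replace the entire response by the narrow one, at a total Lagrangian cost of at most $C(1+\beta)/\tau$.

Choose the cheaper option for each $s$. Bounding a minimum by the geometric mean gives

$$\min\{\tau^{-2r-1}m_s^2,\ (1+\beta)/\tau\}\le\sqrt{1+\beta}\;\tau^{-r-1}m_s .$$

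By (4.2), $\sum_sm_s\le CL\tau\le C\tau^{r+1}$. Summing over $s$ proves the lemma. □

### Proof of Lemma 4.3

Let $\iota(e)$ denote the state-input pair with $x^{(r)}=e$ and all other components zero.

**Part 1: a test trajectory.** The map $Y\mapsto Q^\top YQ$ is orthogonal on a finite-dimensional space. Hence the matrices $Q^{-j}B_1B_1^\top Q^j$ have a Cesàro limit $W$, and their differences from $W$ have bounded partial sums. Since $(Q,B_1)$ is controllable, $W\succ0$.

Fix a smooth function $\zeta$ on $[0,\infty)$ that equals $t^r/r!$ near zero and vanishes for $t\ge\frac12$. Put $\phi:=\zeta^{(r)}$. Given a unit vector $e$, let $b:=W^{-1}e$. Starting from $x_0=0$, apply the inputs

$$v_j:=\phi(j/k)B_1^\top Q^{j+1}b\qquad(j<k).$$

Summation by parts and (A.1) give $y^{(l)}_j=k^l\zeta^{(r-l)}(j/k)e+O(k^{l-1})$. The stable component is $O(1)$. Thus $\|x_k\|_k\le C/k$, and the $k$-step steering of $x_k$ uses inputs of size $O(1/k)$. Append this steering. The resulting trajectory vanishes from time $2k$ on and satisfies

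$$z_j=k^r\zeta(j/k)\,\iota(Q^je)+O(k^{r-1}). \tag{A.2}$$

**Part 2: pairing with the optimal response.** Let $(Z_j)$ solve (4.4). Let $\hat b$ be the state with $x^{(1)}=b$ and all other components zero, and put $z^*_j:=Z_j\hat b$. Then $\sum|z^*_j|\le CL$ and $\sum|v^*_j|^2\le C\psi\le C$. By (A.1),

$$\sum_jv_j^\top v^*_j=\sum_{j<k}\phi(j/k)\,b^\top\nabla y^{*(1)}_j+O(k^{-1/2})=-|b|^2+O\big(Lk^{-r}+k^{-1/2}\big).$$

For the second equality, one summation by parts produces the boundary term $-|b|^2$. In the remaining sum, replace $y^{*(1)}$ by $\nabla^{r-1}y^{*(r)}$, with error $O(k^{-1}\sum_{j<k}|v^*_j|)$. Then sum by parts $r-1$ more times. No further boundary terms arise, because $\phi$ is constant near both ends.

Take $k=k_1$, a sufficiently large constant multiple of $\tau$. Then $\sum_jv_j^\top v^*_j\le-c$. The Cauchy–Schwarz inequality gives $k_1\psi\ge c$, which is the first claim.

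Now replace $Z_j$ by $Z_j+\epsilon z_j(M^{-1}\hat b)^\top$ in (4.5), and let $\epsilon\downarrow0$. By optimality, (A.2) and (4.6),

$$c\le\sum_j\ell(z_j)\le Ck_1^r\sum_{j<k_1}\ell(\iota(Q^je))+C/\tau .$$

For large $L$, homogeneity therefore gives

$$\frac1{k_1}\sum_{j<k_1}\ell(\iota(Q^je))\ge c\tau^{-r-1}|e|\quad\text{for all }e. \tag{A.3}$$

**Part 3: free motions.** Given $x$ and $k\ge k_1$, define

$$q(t):=\sum_{i=1}^r\frac{t^{r-i}}{(r-i)!}\,\frac{x^{(i)}}{k^i}.$$

The formula for $A^j$ and the stability of $S$ give

$$\sum_{j<k}\big|(A^jx,0)-k^r\iota(Q^jq(j/k))\big|\le Ck^r\|x\|_k .$$

On a block of length $k_1$, the vector $q(j/k)$ varies by at most $C(\tau/k)\|x\|_k$. Applying (A.3) on each full block yields

$$(\tau/k)^{r+1}\sum_{j<k}\ell(A^jx,0)\ge c\int_0^1|q(t)|\,dt-C(\tau/k)\|x\|_k .$$

Equivalence of norms on polynomials gives $\|A^kx\|_k\le C\int_0^1|q|+\|S^k\|\,\|x\|_k$. The second claim follows when $k/\tau$ is large.

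**The case of Section 6.2.** Here $r=1$, $L=h^{-1/2}$, and $A$ and $B$ equal $I+O(h)$. Use the test trajectory $x_j=k\zeta(j/k)e$, whose inputs are $\phi(j/k)e+O(1/k+kh)$, and take $\hat b=e$. Since $v^*_j=\nabla x^*_j+O(h|z^*_j|)$, the pairing in Part 2 equals

$$-1+O\big(L/k+hL+(1/k+kh)\sqrt{k/\tau}\big).$$

This is at most $-\frac12$ when $k$ is a large multiple of $\tau$ and $h$ is small. As in Part 2, we obtain $\psi\ge c/\tau$ and $\ell(e,0)\ge c\tau^{-2}|e|$. The second claim follows for $k\le1/h$, because $|A^kx|\le C|A^jx|$ for $j<k$. □
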